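\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{A coupling proof of the KL--Hellinger comparison\\ for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Polyanskiy and Wu showed that two Gaussian mixtures on $\RR^d$ whose mixing
distributions are supported on a ball of radius $M\ge2$ satisfy
$\KL\le5154(M^2\vee d)H^2$. Lee and Ma recently removed the dependence on $d$ by
differentiating the divergences along a Gaussian interpolation. We give a half-page
proof that $\KL\le(4M^2+5)H^2$ for all $M$ and $d$. The idea is to sample the two
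mixtures with the same noise. After that, only $\log t\le t-1$ and the Cauchy--Schwarz
inequality are needed. We also give a short elementary proof of the companion result
for $K$-subgaussian mixing distributions with $K<1$. In addition, using Gaussian
isoperimetry, we show that the best constant in that result has order $1/(1-K)$ as
$K\uparrow1$, uniformly in the dimension.
\end{abstract}

\section{Introduction}

Let $\varphi$ be the density of $\mathcal N(0,I_d)$. Adding independent standard
Gaussian noise to a random vector with law $\pi$ produces the \emph{Gaussian mixture}
\[
f_\pi(x)=\int_{\RR^d}\varphi(x-\theta)\,\pi(d\theta),
\]
and $\pi$ is called its \emph{mixing distribution}. This paper compares two measures
of discrepancy between such densities: the Kullback--Leibler divergence
$\KL(p\|q)=\int p\log\frac pq$ and the squared Hellinger distance
$H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

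The question comes from the entropy approach to density estimation
\citep{lecam,birge,haussler,yang}. There, estimators are built from Hellinger
coverings, whereas lower bounds by Fano's inequality require control of KL. Since
$H^2\le\KL$ for any two densities, what is needed to connect the two is
\begin{equation}\label{eq:goal}
\KL(p\|q)\le C\,H^2(p,q)
\end{equation}
with one constant $C$ for the whole model. \citet{jpw} proved \eqref{eq:goal} for
Gaussian mixtures with compactly supported or sufficiently light-tailed mixing
distributions, and derived their entropic description of the minimax rates from it.

We recall what is known about \eqref{eq:goal}. It holds when $p/q$ is bounded
\citep[Lemma 5]{birgemassart}, a condition that fails already for two Gaussians with
different means. A moment condition on $p/q$ gives it up to a factor $\log(1/H^2)$
\citep[Theorem 5]{wongshen}. \citet{kaji} studies which conditions on the tail of
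$p/q$ are necessary and sufficient. For mixtures with $k$ components and bounded
means, \citet{doss} obtain a dimension-free constant that grows with $k$.

For arbitrary mixing distributions on a ball of radius $M$, we know of two proofs.
\citet[Theorem 1]{jpw} obtain $C=5154(M^2\vee d)$ for $M\ge2$. On each ray from the
origin they find the first point where $p/q$ is large, bound the KL integral beyond
that point from above, and bound the Hellinger integral just before it from below.
The closest work to ours is \citet{leema}, who obtain $C=2M^2+4$, even for the
symmetrized KL divergence. They shrink both mixing distributions by a factor
$t\in[0,1]$ and prove de Bruijn-type formulas for the $t$-derivatives of the
divergences. They then compare the derivatives and integrate, using the monotonicity
of $H^2$ in $t$. This last part is short. The formulas themselves require
differentiation under the integral sign, integration by parts, and growth estimates
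to justify both.

Our proof does not differentiate or estimate any Gaussian integral. Like Lee and Ma,
we use the fact that $\ell=\log(f_\pi/f_\eta)$ is $2M$-Lipschitz. If $X\sim f_\pi$
and $Y\sim f_\eta$ are generated with the same noise, then $\|X-Y\|\le2M$, and so
\[
\ell(X)\le\ell(Y)+4M^2 .
\]
To see why this is enough, note that $\KL=\EE\,\ell(X)$, while $H^2$ has two
expressions:
\[
H^2=\EE\big(1-e^{-\ell(X)/2}\big)^2=\EE\big(e^{\ell(Y)/2}-1\big)^2 .
\]
The first integrand stays bounded as $\ell\to+\infty$, which is why \eqref{eq:goal}
fails in general. The second grows exponentially, and the coupling lets us charge
large values of $\ell(X)$ to it. Couplings were combined with regularity of a
log-density by \citet{pw16}, for the different purpose of bounding entropy differences
by Wasserstein distances.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B_2(M)=\{x\in\RR^d:\|x\|\le M\}$,
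$s\vee t=\max(s,t)$ and $t_+=t\vee0$. As in \citet{jpw}, the law of $\theta$ is
\emph{$K$-subgaussian} if $\PP[\|\theta\|>t]\le e^{-t^2/(2K^2)}$ for all $t\ge0$.
In all proofs, $p=f_\pi$, $q=f_\eta$, $\ell=\log(p/q)$ and $H=H(p,q)$.

\paragraph{Organization}
The results are stated in Section~\ref{sec:main}. Section~\ref{sec:compact} contains
the entire proof of the main theorem, and Section~\ref{sec:sub} treats subgaussian
mixing distributions. The two appendices contain refinements that neither of these
proofs uses.

\section{Main Results}\label{sec:main}

We begin with the main theorem.

\begin{theorem}\label{thm:compact}
For all $d\ge1$, $M\ge0$ and probability measures $\pi,\eta$ on $B_2(M)$,
\[
\KL(f_\pi\|f_\eta)\le(4M^2+5)\,H^2(f_\pi,f_\eta).
\]
\end{theorem}

\begin{remark}
For $M\ge2$ the constant is at most $6M^2$, so this contains Theorem 1 of
\citet{jpw}. As they observe, the order $M^2$ is necessary: point masses at antipodal
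points of the ball give $\KL=2M^2$ and $H^2\le2$. Our leading coefficient is twice
that of \citet{leema}. Their constant can also be reached without interpolation, at
the cost of one integration by parts; see Appendix~\ref{app:other}.
\end{remark}

The second class considered by Jia, Polyanskiy and Wu has unbounded means. Here
$\ell$ need not be Lipschitz. We keep their idea of working along rays, and reduce
the argument to one differential inequality.

\begin{theorem}\label{thm:sub}
If $\pi,\eta$ are $K$-subgaussian on $\RR^d$ with $0<K<1$, then
\[
\KL(f_\pi\|f_\eta)\le275\left(\frac1{(1-K)^3}\vee\frac d{1-K}\right)H^2(f_\pi,f_\eta).
\]
\end{theorem}

Since $d/(1-K)\le(1-K)^{-3}\vee d^3$, this implies their bound, in which the constant
is $1660056\,((1-K)^{-3}\vee8d^3)$. If one is willing to use the Gaussian
isoperimetric inequality, the dimension can be removed here too.

\begin{theorem}\label{thm:free}
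Under the assumptions of Theorem~\ref{thm:sub},
\[
\KL(f_\pi\|f_\eta)\le\frac{47}{1-K}\,H^2(f_\pi,f_\eta).
\]
\end{theorem}

Appendix~\ref{app:free} proves this and shows that the order $1/(1-K)$ cannot be
improved as $K\uparrow1$.

The statistical arguments of \citet{jpw} use their two comparison theorems only
through the statement \eqref{eq:goal}. Theorems~\ref{thm:compact} and~\ref{thm:sub}
can therefore be substituted directly, and we do not repeat those arguments.

We leave two questions unanswered.
\begin{enumerate}
\item \textbf{A coupling for unbounded means:} Does Theorem~\ref{thm:free} have a
proof as elementary as that of Theorem~\ref{thm:compact}?
\item \textbf{The constant near $K=1$:} If $C(K)$ is the best dimension-free constant
for $K$-subgaussian mixing distributions, does $(1-K)C(K)$ converge as $K\uparrow1$,
and to what?
\end{enumerate}

\section{Proof of Theorem~\ref{thm:compact}}\label{sec:compact}

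Take independent $\theta\sim\pi$, $\theta'\sim\eta$ and $Z\sim\mathcal N(0,I_d)$,
and set
\[
X=\theta+Z,\qquad Y=\theta'+Z,\qquad
U=\sqrt{\frac{q(X)}{p(X)}},\qquad V=\sqrt{\frac{p(Y)}{q(Y)}} .
\]
Since $X\sim p$ and $Y\sim q$, we have
\begin{equation}\label{eq:H}
\EE(1-U)^2=\EE(V-1)^2=2\,\EE(1-U)=H^2 .
\end{equation}
The first lemma holds for any two positive densities. It is a variant of the
pointwise bound behind \citet[Lemma 5]{birgemassart}.

\begin{lemma}\label{lem:general}
$\KL(p\|q)\le3H^2+\EE\big[(1-U)_+^2\,\ell(X)\big]$.
\end{lemma}

\begin{proof}
For every $u>0$, the inequality $\log\frac1u\le\frac{1-u}u$ gives
\[
\big[1-(1-u)_+^2\big]\log\frac1u\le(1-u)+(1-u)^2 .
\]
Indeed, for $u\le1$ the bracket equals $u(2-u)$. For $u>1$ it equals $1$, and
$\frac{1-u}u=(1-u)+\frac{(1-u)^2}u$. Put $u=U$, so that $2\log\frac1u=\ell(X)$, and
take expectations using \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
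In the identity
$\varphi(x+h-z)=\varphi(x-z)\,e^{h\cdot z}\,e^{-h\cdot x-\|h\|^2/2}$, the last factor
does not depend on $z$, and $|h\cdot z|\le M\|h\|$ for $z\in B_2(M)$. Integrating
over $z\sim\pi$ and over $z\sim\eta$ and taking the ratio, we get
$\ell(x+h)\le\ell(x)+2M\|h\|$. Since $\|X-Y\|=\|\theta-\theta'\|\le2M$,
\begin{equation}\label{eq:key}
\ell(X)\le4M^2+\ell(Y).
\end{equation}
Now $\ell(Y)=2\log V\le2|V-1|$ and $(1-U)_+^2\le|1-U|$. Hence, by Cauchy--Schwarz
and \eqref{eq:H},
\[
\EE\big[(1-U)_+^2\,\ell(X)\big]
\le4M^2\,\EE(1-U)^2+2\,\EE\big[|1-U|\,|V-1|\big]\le(4M^2+2)H^2 .
\]
The theorem follows from Lemma~\ref{lem:general}.
\end{proof}

\begin{remark}
The Gaussian model entered only through \eqref{eq:key}. Thus $\KL\le(L+5)H^2$ for any
two positive densities that admit a coupling with $\ell(X)\le\ell(Y)+L$ almost
surely, where $L\ge0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:sub}}\label{sec:sub}

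We keep the random variables of Section~\ref{sec:compact} and put $\epsilon=1-K$.
It is enough to bound the mean overshoot of $\ell(X)$ above a single level.

\begin{lemma}\label{lem:overshoot}
If $T\ge3$, $C\ge0$ and $\EE(\ell(X)-T)_+\le C\,\PP[\ell(X)>T]$, then
$\KL(p\|q)\le(3+T+2C)H^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:general} gives $\KL(p\|q)\le(3+T)H^2+\EE(\ell(X)-T)_+$. When
$\ell(X)>T$ we have $(1-U)^2\ge(1-e^{-3/2})^2\ge\frac12$, so
$\PP[\ell(X)>T]\le2H^2$.
\end{proof}

Let $a(x)=\EE[\theta\mid X=x]$ and $b(x)=\EE[\theta'\mid Y=x]$. Differentiating the
definitions of $p$ and $q$ gives Tweedie's formulas $\nabla\log p(x)=a(x)-x$ and
$\nabla\log q(x)=b(x)-x$. In particular, $\nabla\ell=a-b$.

\begin{lemma}\label{lem:pointwise}
For every $x\in\RR^d$,
\[
\ell(x)\le\tfrac12\big(\|x\|+\sqrt2\big)^2,\qquad
\|a(x)\|\vee\|b(x)\|\le\Big(1-\frac\epsilon2\Big)\|x\|+\frac2{\sqrt\epsilon}.
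\]
\end{lemma}

\begin{proof}
The variable $\|\theta\|^2/(2K^2)$ is stochastically dominated by a standard
exponential. Hence $\EE\|\theta\|^2\le2$ and
$\EE e^{\|\theta\|^2/(2K)}\le1/\epsilon$. By Jensen's inequality,
\[
e^{-(\|x\|+\sqrt2)^2/2}\le\EE e^{-\|x-\theta\|^2/2}=\frac{p(x)}{\varphi(0)}\le1 .
\]
The same holds for $q$, which proves the first claim. By Jensen's inequality for the
posterior,
\[
e^{\|a(x)\|^2/(2K)}
\le\frac{\EE\big[e^{\|\theta\|^2/(2K)}\varphi(x-\theta)\big]}{p(x)}
\le\frac1\epsilon\,e^{(\|x\|+\sqrt2)^2/2}.
\]
Thus $\|a(x)\|\le\sqrt K\|x\|+\sqrt2+\sqrt{2\log(1/\epsilon)}$. Here
$\sqrt K\le1-\epsilon/2$, and the last two terms sum to at most
$2\sqrt{1+\log(1/\epsilon)}\le2/\sqrt\epsilon$. The bound for $b$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $T=256\epsilon^{-3}\vee8d\epsilon^{-1}$ and $R=\sqrt T\ge16$. By
Lemma~\ref{lem:pointwise}, $\ell\le T$ on $B_2(R)$. Fix a unit vector $\omega$, and
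regard $p$ and $\ell$ as functions of $r\ge R$ along the ray $x=r\omega$. For such
$r$, both $2/\sqrt\epsilon$ and $d/r$ are at most $\epsilon r/8$, so
Lemma~\ref{lem:pointwise} yields
\[
\ell'\le2r,\qquad
\big(\log(r^{d-2}p)\big)'\le\frac dr-\frac{\epsilon r}2+\frac2{\sqrt\epsilon}
\le-\frac{\epsilon r}4 .
\]
The locally Lipschitz function $G=r^{d-2}p\,(\ell-T)_+$ therefore satisfies, for
almost every $r\ge R$,
\[
G'\le r^{d-1}p\,\Big(2\cdot\mathbf 1_{\{\ell>T\}}-\frac\epsilon4(\ell-T)_+\Big).
\]
Since $G(R)=0$ and $G\ge0$, integrating over $[R,s]$ and letting $s\to\infty$ gives
\[
\int_R^\infty(\ell-T)_+\,p\,r^{d-1}\,dr
\le\frac8\epsilon\int_R^\infty\mathbf 1_{\{\ell>T\}}\,p\,r^{d-1}\,dr .
\]
Integrating over $\omega$, we obtain the hypothesis of Lemma~\ref{lem:overshoot} with
$C=8/\epsilon$. Finally,
$3+T+16/\epsilon\le275(\epsilon^{-3}\vee d\epsilon^{-1})$.
\end{proof}

\begin{thebibliography}{13}

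\bibitem[Birg\'e(1983)]{birge}
L.~Birg\'e.
Approximation dans les espaces m\'etriques et th\'eorie de l'estimation.
\emph{Z. Wahrsch. Verw. Gebiete}, 65(2):181--237, 1983.

\bibitem[Birg\'e and Massart(1998)]{birgemassart}
L.~Birg\'e and P.~Massart.
Minimum contrast estimators on sieves: exponential bounds and rates of convergence.
\emph{Bernoulli}, 4(3):329--375, 1998.

\bibitem[Borell(1975)]{borell}
C.~Borell.
The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.}, 30:207--216, 1975.

\bibitem[Doss et~al.(2023)]{doss}
N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou.
Optimal estimation of high-dimensional Gaussian location mixtures.
\emph{Ann. Statist.}, 51(1):62--95, 2023.

\bibitem[Haussler and Opper(1997)]{haussler}
D.~Haussler and M.~Opper.
Mutual information, metric entropy and cumulative relative entropy risk.
\emph{Ann. Statist.}, 25(6):2451--2492, 1997.

\bibitem[Jia et~al.(2023)]{jpw}
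Z.~Jia, Y.~Polyanskiy, and Y.~Wu.
Entropic characterization of optimal rates for learning Gaussian mixtures.
In \emph{Conference on Learning Theory}, PMLR 195:4296--4335, 2023. arXiv:2306.12308.

\bibitem[Kaji(2026)]{kaji}
T.~Kaji.
The Hellinger bounds on the Kullback--Leibler divergence and the Bernstein norm.
arXiv:2601.17860, 2026.

\bibitem[Le~Cam(1973)]{lecam}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Ann. Statist.}, 1:38--53, 1973.

\bibitem[Lee and Ma(2026)]{leema}
J.~Lee and C.~Ma.
Dimension-free comparison inequalities between $f$-divergences for Gaussian location
mixtures. arXiv:2610.25070, 2026.

\bibitem[Polyanskiy and Wu(2016)]{pw16}
Y.~Polyanskiy and Y.~Wu.
Wasserstein continuity of entropy and outer bounds for interference channels.
\emph{IEEE Trans. Inform. Theory}, 62(7):3992--4002, 2016.

\bibitem[Sudakov and Tsirelson(1978)]{sudakov}
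V.~N. Sudakov and B.~S. Tsirelson.
Extremal properties of half-spaces for spherically invariant measures.
\emph{J. Soviet Math.}, 9:9--18, 1978.

\bibitem[Wong and Shen(1995)]{wongshen}
W.~H. Wong and X.~Shen.
Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.
\emph{Ann. Statist.}, 23(2):339--362, 1995.

\bibitem[Yang and Barron(1999)]{yang}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
\emph{Ann. Statist.}, 27(5):1564--1599, 1999.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

We use the notation of Section~\ref{sec:sub}. Let $\gamma=\mathcal N(0,I_d)$, and let
$\Phi$ be the distribution function of $\mathcal N(0,1)$. The Gaussian isoperimetric
inequality \citep{borell,sudakov} states that a Borel set of $\gamma$-measure
$\Phi(-s)$ has Gaussian perimeter at least $\Phi'(s)$. Since $\Phi'(s)\ge s\Phi(-s)$,
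applying it to level sets in the coarea formula gives
\begin{equation}\label{eq:iso}
r\int F\,d\gamma\le\int\|\nabla F\|\,d\gamma
\end{equation}
for every locally Lipschitz $F\ge0$ with $\gamma(F>0)=\Phi(-r)$ and $r>0$.

We also need the following bound for an event $E$ of probability $\alpha>0$.
Subgaussianity gives
$\EE[\|\theta\|^2\mathbf 1_E]\le2K^2\int_0^\infty\min(\alpha,e^{-s})\,ds
=2K^2\alpha\log(e/\alpha)$, so by Cauchy--Schwarz,
\begin{equation}\label{eq:event}
\EE\big[\|\theta\|\mathbf 1_E\big]\le K\alpha\sqrt{2\log(e/\alpha)} .
\end{equation}
The same holds for $\theta'$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $T=32/\epsilon$. We claim that
\begin{equation}\label{eq:reverse}
\PP[\ell(X)>t]\le\frac6\epsilon\,e^t\,\PP[\ell(Y)>t]\qquad\text{for all }t\ge T.
\end{equation}
Put $A=\{\ell>t\}$, $P=\PP[X\in A]$ and $Q=\PP[Y\in A]$, so that $Q\le e^{-t}P<1$.
We may assume that the open set $A$ is nonempty. Then $\gamma(A)=\Phi(-r)$ for some
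$r\in\RR$. By the Neyman--Pearson lemma, $\PP[z+Z\in A]\ge\Phi(-r-\|z\|)$ for every
$z$. Since $\PP[\|\theta'\|\le1]\ge1-e^{-1/2}\ge e^{-1}$,
\[
Q\ge e^{-1}\Phi(-r_+-1)\ge e^{-1}\Phi'(r_++2)\ge e^{-2-(r_++2)^2/2}.
\]
Hence $2\log(e/Q)\le(r_++4)^2$. As $Q\le e^{-32}$, this forces $r\ge4$. Using
$8r\le\epsilon r^2+16/\epsilon$, we conclude that
\[
2\log(e/Q)\le4r^2,\qquad 2\log(e/P)\le(r+4)^2-2t\le(1+\epsilon)r^2 .
\]
Apply \eqref{eq:iso} to $F=(p-e^tq)_+/\varphi$. Its gradient is $(pa-e^tqb)/\varphi$
on $A$ and vanishes almost everywhere off $A$. By \eqref{eq:event} and
$K\sqrt{1+\epsilon}\le1-\epsilon/2$,
\[
r(P-e^tQ)\le\EE\big[\|\theta\|\mathbf 1_{\{X\in A\}}\big]
+e^t\,\EE\big[\|\theta'\|\mathbf 1_{\{Y\in A\}}\big]
\le\Big(1-\frac\epsilon2\Big)rP+2re^tQ .
\]
This rearranges to \eqref{eq:reverse}. Integrating \eqref{eq:reverse} over $t\ge T$
gives
\[
\EE(\ell(X)-T)_+\le\frac6\epsilon\int(p-e^Tq)_+\le\frac6\epsilon\,\PP[\ell(X)>T].
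\]
Lemma~\ref{lem:overshoot} now yields the constant $3+44/\epsilon\le47/\epsilon$.
\end{proof}

\begin{remark}
The two-point example that \citet{jpw} use for $K>1$ shows that the order $1/(1-K)$
is sharp. Let $d=1$, $\frac13<K^2<1$ and $\beta=(1+K^{-2})/2\in(1,2)$. For $m>0$,
take the $K$-subgaussian laws $\eta=\delta_0$ and $\pi=(1-w)\delta_0+w\delta_m$, where
$w=e^{-m^2/(2K^2)}$. With $y=m(x-\beta m)$ and $c=\varphi(\beta m)/m$,
\[
\rho:=p/q=1-w+e^y,\qquad q(x)\,dx=c\,e^{-\beta y-y^2/(2m^2)}\,dy .
\]
The quantity $(\sqrt\rho-1)^2$ is at most $w^2+e^{2y}$ for $y\le0$, and at most $e^y$
for $y>0$. The KL integrand $\rho\log\rho-\rho+1$ is nonnegative, and is at least
$(y-1)e^y$ for $y\ge1$. Therefore, as $m\to\infty$,
\[
H^2\le w^2+\frac c{(\beta-1)(2-\beta)},\qquad
\KL(p\|q)\ge(1-o(1))\frac{c\,e^{1-\beta}}{(\beta-1)^2}.
\]
Since $w^2=e^{-(2\beta-1)m^2}=o(c)$, the best constant is at least
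$e^{1-\beta}(2-\beta)/(\beta-1)$, which is asymptotic to $1/(1-K)$ as $K\uparrow1$.
In particular, \eqref{eq:goal} fails for the class with $K=1$.
\end{remark}

\section{Bounds for other divergences}\label{app:other}

Let $\chi^2(p\|q)=\int(p-q)^2/q$. \citet{jpw} bound the ratio $\chi^2/H^2$ by
$2e^{50(M^2\vee d)}$ for $M\ge2$, and \citet{leema} bound it by $18e^{4M^2}-2$. The
coupling gives a smaller constant.

\begin{theorem}
For $\pi,\eta$ supported on $B_2(M)$, we have
$\chi^2(f_\pi\|f_\eta)\le\big(1+2e^{2M^2}\big)^2H^2(f_\pi,f_\eta)$.
\end{theorem}

\begin{proof}
With $\kappa=e^{2M^2}\ge1$, inequality \eqref{eq:key} reads $1/U\le\kappa V$.
Considering $U\ge1$ and $U<1$ separately, we find
\[
|1/U-U|=|1-U|\,(1+1/U)\le(1+\kappa)|1-U|+\kappa|V-1| .
\]
Since $\chi^2(p\|q)=\EE(1/U-U)^2$, the claim follows from \eqref{eq:H} and the
triangle inequality in $L^2$.
\end{proof}

Lastly, we give a direct proof of the symmetrized inequality of Lee and Ma.

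\begin{theorem}[\citealp{leema}]
For $\pi,\eta$ supported on $B_2(M)$,
\[
\KL(f_\pi\|f_\eta)+\KL(f_\eta\|f_\pi)\le(2M^2+4)\,H^2(f_\pi,f_\eta).
\]
\end{theorem}

\begin{proof}
Let $\psi(t)=1-e^{-t}-te^{-t/2}$ for $t\ge0$, and $\psi(t)=0$ for $t<0$. For $t\ge0$
we have $\psi'(t)=e^{-t/2}(e^{-t/2}-1+t/2)$. Thus $\psi$ and $\psi'$ are continuous,
bounded and nonnegative, and $\psi(t)+2\psi'(t)=(1-e^{-t/2})_+^2$.

Put $h=\theta-\theta'$. By the joint convexity of $(s,t)\mapsto s\log(s/t)$,
\[
p(x)\ell(x)\le\EE\Big[\varphi(x-\theta)\log\frac{\varphi(x-\theta)}{\varphi(x-\theta')}\Big]
=\EE\Big[\varphi(x-\theta)\big(h\cdot(x-\theta)+\tfrac12\|h\|^2\big)\Big].
\]
Multiply by $g(x)=\psi(\ell(x))\ge0$ and integrate in $x$. Since $\|\nabla\ell\|\le2M$,
both $g$ and $\nabla g$ are bounded, and Gaussian integration by parts in $Z$ gives
\begin{align*}
\int p\,\ell\,\psi(\ell)
&\le\EE\big[(h\cdot Z+\tfrac12\|h\|^2)\,g(X)\big]
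=\EE\big[h\cdot\nabla g(X)+\tfrac12\|h\|^2g(X)\big]\\
&\le2M^2\int p\,\big(2\psi'(\ell)+\psi(\ell)\big)
=2M^2\int_{p>q}(\sqrt p-\sqrt q)^2 .
\end{align*}
For $t\ge0$, the inequality $t\le4\sinh(t/4)$ gives
$t(1-e^{-t})-t\psi(t)=t^2e^{-t/2}\le4(1-e^{-t/2})^2$. Hence
\[
\int_{p>q}(p-q)\log\frac pq\le(2M^2+4)\int_{p>q}(\sqrt p-\sqrt q)^2 .
\]
Adding the same inequality with $p$ and $q$ exchanged completes the proof.
\end{proof}

\end{document}
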